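# A First-Order Kramers–Smoluchowski Limit in Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Vlasov–Fokker–Planck dynamics reduce to a first-order flow as the inertia $m$ vanishes. For Lipschitz mean-field forces, Shen et al. (2026) bound the resulting $\mathcal W_2$ error by $C\sqrt m$. Under the same hypotheses we prove the bound $Cm/\sqrt{t+m}$, once the initial position of the limiting flow is shifted by the initial momentum. No shift is needed if the momentum is conditionally centered and has fourth moment $\mathcal O(m^2)$, and no lower moment suffices. For Maxwellian momenta the bound is optimal in inertia, dimension and temperature simultaneously. In that case the error is $\mathcal O(m)$ uniformly on $[0,T]$ if and only if the initial position has finite Fisher information. The estimates hold for all times when the limiting flow is contractive.

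## 1 Introduction

A particle subject to friction and thermal noise follows a first-order diffusion when its inertia is small (Nelson, 1967; Freidlin, 2004). Shen et al. (2026) use this Kramers–Smoluchowski limit to derive drifting generative models, driven by unbalanced optimal transport (UOT), from a kinetic equation. Their Theorem 1 shows that the two position laws are within $C\sqrt m$ in $\mathcal W_2$ when the force is Lipschitz in position and in law. The same order appears in earlier Wasserstein estimates (Huang, 2021; Choi and Tse, 2022).

The order $\sqrt m$ is the size of the momentum, and hence of the gap between two trajectories driven by the same noise. Laws can be closer than trajectories, and formal expansions predict an error of order $m$. Choi and Jung (2025) confirm this order for Riesz interactions in a time-integrated negative Sobolev norm, assuming a regular limit and well-prepared data. Does it hold in $\mathcal W_2$ itself, at each time, for a merely Lipschitz force and an arbitrary initial position?

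We show that it does. The main tool is an integration-by-parts identity for the momentum, taken in a direction that leaves a chosen combination of position and momentum fixed. It turns an error of size $\sqrt m$ in the force into errors of size $m$ in the drift and the diffusion matrix, with no bound on second derivatives of the force. We make three contributions.

- We prove the rate $m/\sqrt{t+m}$ under the hypotheses of Shen et al. (2026), with a shifted initial law. This implies their theorem. To our knowledge it is the first Wasserstein rate beyond $\sqrt m$ for general Lipschitz forces, even without interaction.
- We give sharp conditions for first-order convergence without the shift: four moments of the centered momentum at positive times, and, for Maxwellian data, finite Fisher information up to time zero.
- We extend the bounds to all times for contractive flows, and verify the force hypothesis for UOT with a bounded smooth cost.

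## 2 Preliminary

### 2.1 Kinetic and Overdamped Dynamics

Let $F[\alpha](x)$ be a force that is $L_x$-Lipschitz in $x\in\mathbb R^d$ and $L_{\mathcal W}$-Lipschitz in $\alpha\in\mathcal P_2(\mathbb R^d)$, in the sense of Assumption 1 (Appendix D). Put $\Lambda:=L_x+L_{\mathcal W}$. The force need not be a gradient. With friction $\gamma>0$ and inverse temperature $\beta>0$, the Vlasov–Fokker–Planck equation describes the law of

$$
dX_t=\frac{U_t}{m}\,dt,\qquad dU_t=F[q_t^{m,\beta}](X_t)\,dt-\frac{\gamma}{m}U_t\,dt+\sqrt{\frac{2\gamma}{\beta}}\,dB_t,\qquad q_t^{m,\beta}=\operatorname{Law}(X_t).\tag{1}
$$

The pair $(X_0,U_0)$ is square integrable and independent of $B$, and $q_0:=\operatorname{Law}(X_0)$. The overdamped dynamics is

$$
dY_t=\frac1\gamma F[q_t^\beta](Y_t)\,dt+\sqrt{\frac{2}{\gamma\beta}}\,dB_t,\qquad q_t^\beta=\operatorname{Law}(Y_t),\qquad q_0^\beta=q_0.\tag{2}
$$

Both equations are well posed by Picard iteration. We write $S_t$ for the nonlinear semigroup of (2), so that $q_t^\beta=S_tq_0$.

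Replacing $(m,F,U,\beta)$ by $(m/\gamma,F/\gamma,U/\gamma,\gamma\beta)$ removes the friction. **We therefore take $\gamma=1$.** Wherever we assume $m\le1$, any other fixed upper bound only changes constants.

### 2.2 The Square-Root Bound

Let $\|\cdot\|_k$ be the $L^k$ norm of a random vector. Theorem 1 of Shen et al. (2026) states that, if $q_0$ is fixed and $\|U_0\|_2^2\le C_0m$ for $m\le 1$, then

$$
\sup_{t\in[0,T]}\mathcal W_2(q_t^{m,\beta},q_t^\beta)\le C_{T,\beta}\sqrt m.\tag{3}
$$

Our estimates use the quantities

$$
\tilde q_t:=\operatorname{Law}(X_t+U_t),\qquad u_0:=\|U_0\|_2,\qquad \sigma:=\sqrt{d/\beta},\qquad \Gamma(\alpha):=\|F[\alpha]\|_{L^2(\alpha)}.
$$

The data are called *Maxwellian* if $U_0\sim\mathcal N(0,\frac m\beta I)$ is independent of $X_0$.

## 3 Theoretical analysis

Section 3.1 compares the kinetic law with the overdamped flow started from $\tilde q_0$. Section 3.2 returns to the flow started from $q_0$, and Section 3.3 gives lower bounds. Section 3.4 treats long times and the UOT force. The proofs are in Appendices E and F.

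### 3.1 First-Order Limit with a Shifted Initial Law

In the absence of force and noise, a particle with momentum $U_0$ comes to rest at $X_0+U_0$. Starting the overdamped flow there removes the entire error of order $\sqrt m$ at positive times.

**Theorem 1** (First-order Kramers–Smoluchowski limit). *Under Assumption 1, for every $T>0$ there is a constant $C$, depending only on $\Lambda$ and $T$, with the following property. For all $d\ge1$, all $m,\beta>0$, all square-integrable initial data and all $t\in[0,T]$,*

$$
\mathcal W_2\big(q_t^{m,\beta},S_t\tilde q_0\big)\le e^{-t/m}u_0+Cm\Big(\Gamma(q_0)+u_0+\sigma+\frac{\sigma}{\sqrt{t+m}}\Big).\tag{4}
$$

Since $\mathcal W_2(S_t\tilde q_0,q_t^\beta)\le e^{\Lambda t}u_0$, Theorem 1 implies (3).

### 3.2 Removing the Shift

Diffusion damps the effect of the centered part of the initial momentum.

**Theorem 2** (Effect of the initial momentum). *Under Assumption 1, set $V:=U_0-\mathbb E[U_0\mid X_0]$ and*

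$$
\omega(t):=\Big\|\,|V|\,\min\big\{1,\,|V|\sqrt{\beta/t}\big\}\Big\|_2 .
$$

*There is $C=C(\Lambda,T)$ such that, for $0<t\le T$,*

$$
\mathcal W_2(S_t\tilde q_0,q_t^\beta)\le C\big(\|\mathbb E[U_0\mid X_0]\|_2+\omega(t)\big).\tag{5}
$$

*For Maxwellian data, (5) also holds with $\omega(t):=\sigma m/\sqrt{t+m}$.*

**Corollary 1** (Rates). *Under Assumption 1, fix $q_0,\beta,T,C_0$, and let $0<m\le1$ and $0<t\le T$. The constant $C'$ below is independent of $m$ and $t$.*

*(i) If $\|U_0\|_2^2\le C_0m$, then $\mathcal W_2(q_t^{m,\beta},S_t\tilde q_0)\le C'm/\sqrt{t+m}$.*

*(ii) If $\|U_0\|_k^2\le C_0m$ for some $k\in[2,4]$ and $\|\mathbb E[U_0\mid X_0]\|_2\le C_0m$, then*

$$
\mathcal W_2(q_t^{m,\beta},q_t^\beta)\le C'\,m^{k/4}\,(t+m)^{-(k-2)/4}.
$$

*(iii) For Maxwellian data, with $C=C(\Lambda,T)$,*

$$
\mathcal W_2(q_t^{m,\beta},q_t^\beta)\le Cm\Big(\Gamma(q_0)+\sqrt{\frac{d}{\beta(t+m)}}\Big).
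$$

The factor $(t+m)^{-1/2}$ is caused by roughness of $q_0$. The Fisher information $\mathcal I(q_0)$ (Definition 1) decides when the supremum in (3) is itself of order $m$.

**Theorem 3** (First order up to time zero). *Under Assumption 1, fix $q_0,\beta,T$ and take Maxwellian data. For $m\le1$, with $C=C(\Lambda,T)$,*

$$
\sup_{t\in[0,T]}\mathcal W_2(q_t^{m,\beta},q_t^\beta)\le Cm\Big(\Gamma(q_0)+\sigma+\beta^{-1}\sqrt{\mathcal I(q_0)}\Big).\tag{6}
$$

*If $\mathcal I(q_0)=\infty$, the left-hand side divided by $m$ tends to infinity as $m\to0$.*

*Remark 1.* The $N$-particle force with components $F[\frac1N\sum_j\delta_{x_j}](x_i)$ is $\Lambda$-Lipschitz on $\mathbb R^{Nd}$, by (7) below applied to a uniformly random index. Theorems 1–3 therefore apply to the joint law of $N$ interacting particles, with $C$ independent of $N$.

### 3.3 Sharpness

Constant forces already show that these bounds cannot be improved.

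**Proposition 1** (Lower bounds). *Let $F\equiv a\in\mathbb R^d$ and $q_0=\delta_0$.*

*(i) For Maxwellian data and $t\ge m$, the $\mathcal W_2$ distances from $q_t^{m,\beta}$ to $q_t^\beta$ and to $S_t\tilde q_0$ are both at least $\frac m3\big(\Gamma(q_0)+\sigma/\sqrt t\big)$.*

*(ii) If $a=0$ and $U_0$ is deterministic with $|U_0|=\sqrt m$, then $\mathcal W_2(q_t^{m,\beta},q_t^\beta)\ge(1-e^{-t/m})\sqrt m$.*

*(iii) Let $a=0$ and $d=1$, and fix $k\in[2,4]$ and $t,\beta>0$. For all small $m$ there is a symmetric $U_0$ with $\|U_0\|_k^2=m$ and*

$$
\mathcal W_2(q_t^{m,\beta},q_t^\beta)\ge\frac{m^{k/4}}{7\log(1/m)}.
$$

Part (i) matches Corollary 1(iii). Part (ii) shows that the shift in Theorem 1 is necessary. Part (iii) shows that the exponent $k/4$ is optimal.

### 3.4 Long-Time Behavior and the UOT Force

Assumption 2 asks that the overdamped flow halve distances in some time $T_*$. No mixing property of the kinetic dynamics is required.

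**Proposition 2** (Uniformity in time). *Under Assumptions 1 and 2 there are $m_0\in(0,1]$ and $C$, depending only on $\Lambda$ and $T_*$, such that for $m\le m_0$ the bounds (4), (5) and (6) hold for all times. In (5), $\omega(t)$ is replaced by $\omega(t\wedge T_*)$.*

**Proposition 3** (UOT force). *Let the ground cost be symmetric, $C^2$, and bounded together with its first two derivatives. Then the source-fixed and the two-sided KL-relaxed UOT forces of Definition 2 satisfy Assumption 1, for every target $p\in\mathcal P_2(\mathbb R^d)$.*

An example is the cost $\frac12|\psi(x)-\psi(y)|^2$ for a feature map $\psi\in C_b^2$.

## 4 Conclusion

For Lipschitz mean-field forces, the Kramers–Smoluchowski approximation of the position law is first-order accurate in $\mathcal W_2$. Every larger error comes from the initial data: a mean momentum, heavy momentum tails, or a rough position law near time zero. Shifting the initial position removes the first two.

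## A Notation

| Symbol | Meaning |
|---|---|
| $\theta$, $L$ | $1/\beta$ and $L_x$; thus $\sigma^2=\theta d$ |
| $\nabla b$ | Jacobian matrix with entries $\partial_jb^i$ |
| $A:A'$ | Frobenius inner product |
| $\kappa_t(s)$ | $e^{-(t-s)/m}$ |
| $C$ | A constant depending only on $\Lambda$ and $T$, unless stated otherwise |

## B Related Work

**Small-mass limits.** For mean-field dynamics, Huang (2021), Choi and Tse (2022), Son et al. (2022) and Shen et al. (2026) obtain errors of order $\sqrt m$ in our scaling. The shifted variable $X+U$ is classical. It is the coarse-graining map of Duong et al. (2017) and of Choi and Tse (2022). Monmarché and Ramil (2021) and Liu et al. (2026) compare invariant measures in Wasserstein distance, at order $\sqrt m$ up to logarithms. Xie and Zhang (2026) give uniform-in-time estimates for observables. Several of these works allow singular forces or multiplicative noise, which we do not treat.

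**Beyond the square root.** The closest result is Theorem 1.1 of Choi and Jung (2025). It gives order $m$ for the position density in $L^2(0,T;H^{-s})$, $s>d/2+1$, for Riesz interactions, a regular limiting solution and data that are well prepared to order $m$. Bréhier (2022) studies weak errors for smooth test functions. Birrell and Wehr (2018) reach higher pathwise orders by replacing (2) with a hierarchy of $m$-dependent processes.

**Tools.** Integration by parts through Girsanov's theorem is due to Bismut (1981). Kinetic versions appear in Guillin and Wang (2012) and Wang (2014). The passage to a diffusion with the same marginals follows Gyöngy (1986), Figalli (2008) and Trevisan (2016). What we add is the choice of perturbation in Lemma 2 and its use in Lemma 3. Chen and Niles-Weed (2022) show that matching moments reduces Wasserstein distances after Gaussian smoothing, which is the phenomenon behind Theorem 2. Proposition 3 is a routine use of the contraction of unbalanced Sinkhorn iterations (Séjourné et al., 2019); see Carlier et al. (2022) for balanced transport.

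## C Definition

**Definition 1** (Fisher information). If $q$ has a density in $W^{1,1}(\mathbb R^d)$ with $\nabla q=\mathsf s\,q$ and $\mathsf s\in L^2(q)$, then $\mathcal I(q):=\int|\mathsf s|^2dq$. Otherwise $\mathcal I(q):=\infty$.

**Definition 2** (UOT force). Fix a symmetric cost $c$, $\varepsilon>0$ and $\tau\in(0,1)$. Let $(\tau_1,\tau_2)$ be $(1,\tau)$ in the source-fixed case and $(\tau,\tau)$ in the two-sided case. The Sinkhorn potentials of $(\alpha_1,\alpha_2)$ solve

$$
f=\tau_1\mathcal T_{\alpha_2}g,\qquad g=\tau_2\mathcal T_{\alpha_1}f,\qquad \mathcal T_\alpha g(x):=-\varepsilon\log\int e^{(g(y)-c(x,y))/\varepsilon}d\alpha(y).
$$

The force on the first marginal is

$$
F^{(1)}_{\alpha_1,\alpha_2}(x):=-\int\nabla_xc(x,y)\,e^{(f(x)+g(y)-c(x,y))/\varepsilon}\,d\alpha_2(y),
$$

and $F^{(2)}_{\alpha_1,\alpha_2}$ is obtained by exchanging the roles of $(f,\alpha_1)$ and $(g,\alpha_2)$. Set

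$$
F_p[q]:=\tfrac12\big(F^{(1)}_{q,p}+F^{(2)}_{p,q}\big)-\tfrac12\big(F^{(1)}_{q,q}+F^{(2)}_{q,q}\big).
$$

For the quadratic cost this is the force in Proposition 1 of Shen et al. (2026).

## D Assumptions

The first assumption is the force hypothesis of Shen et al. (2026).

**Assumption 1** (Force stability). The map $(\alpha,x)\mapsto F[\alpha](x)$ is Borel, and for all $\alpha,\alpha'\in\mathcal P_2(\mathbb R^d)$ and $x,y\in\mathbb R^d$,

$$
|F[\alpha](x)-F[\alpha](y)|\le L_x|x-y|,\qquad \|F[\alpha]-F[\alpha']\|_{L^2(\alpha')}\le L_{\mathcal W}\,\mathcal W_2(\alpha,\alpha').
$$

For square-integrable $X,Y$ and any $\alpha$, it gives

$$
\|F[\alpha](X)-F[\operatorname{Law}Y](Y)\|_2\le L_x\|X-Y\|_2+L_{\mathcal W}\,\mathcal W_2(\alpha,\operatorname{Law}Y).\tag{7}
$$

Hence $\Gamma$ is $\Lambda$-Lipschitz for $\mathcal W_2$. By synchronous coupling, $S_t$ is $e^{\Lambda t}$-Lipschitz.

**Assumption 2** (Contraction). For some $T_*>0$ and all $\alpha,\alpha'\in\mathcal P_2(\mathbb R^d)$, we have $\mathcal W_2(S_{T_*}\alpha,S_{T_*}\alpha')\le\frac12\mathcal W_2(\alpha,\alpha')$.

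For example, synchronous coupling gives $T_*=\lambda^{-1}\log2$ if, for some $\lambda>0$ and all square-integrable $X,Y$,

$$
\mathbb E\big[(F[\operatorname{Law}X](X)-F[\operatorname{Law}Y](Y))\cdot(X-Y)\big]\le-\lambda\|X-Y\|_2^2 .
$$

## E Proofs

**Cited results.** We use three known facts.

**(F1)** (Ambrosio et al., 2008, Theorem 8.3.1.) If a narrowly continuous curve $(\nu_r)_{r\in[0,1]}$ in $\mathcal P_2$ solves $\partial_r\nu_r+\nabla\cdot(v_r\nu_r)=0$ in distributions, then $\mathcal W_2(\nu_0,\nu_1)\le\int_0^1\|v_r\|_{L^2(\nu_r)}dr$.

**(F2)** (Trevisan, 2016, Theorem 2.5.) Let a narrowly continuous curve of probability measures $\nu_t$ solve, on a bounded interval, the Fokker–Planck equation with generator $\mathsf a_t:\nabla^2+\mathsf b_t\cdot\nabla$. Suppose the coefficients are Borel, $\mathsf a$ is symmetric nonnegative, and $\iint(|\mathsf a|+|\mathsf b|)\,d\nu_t\,dt<\infty$. Then the corresponding martingale problem has a solution with marginals $\nu_t$.

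**(F3)** (Ambrosio et al., 2008, Chapters 10–11.) Let $\nu_s:=q_0*\mathcal N(0,2sI)$ and $\operatorname{Ent}(\nu):=\int\nu\log\nu$. For $\alpha\in\mathcal P_2$ of finite entropy, the functions differentiated below are locally absolutely continuous on $(0,\infty)$, and almost everywhere

$$
\tfrac12\tfrac d{ds}\mathcal W_2^2(\nu_s,\alpha)\le\operatorname{Ent}(\alpha)-\operatorname{Ent}(\nu_s),\qquad \tfrac d{ds}\operatorname{Ent}(\nu_s)=-\mathcal I(\nu_s).
$$

Moreover, $s\mapsto\mathcal I(\nu_s)$ is nonincreasing, and $\mathcal I$ is lower semicontinuous for $\mathcal W_2$.

**Lemma 1** (Duality bound). *Let $(\Xi_r)_{r\in[0,1]}$ be a random $C^1$ path with $|\Xi_0|+\sup_r|\dot\Xi_r|\in L^2$. Suppose that*

$$
|\mathbb E[\nabla f(\Xi_r)\cdot\dot\Xi_r]|\le a\|\nabla f(\Xi_r)\|_2
$$

*for all $r$ and all $f\in C_c^\infty(\mathbb R^d)$. Then $\mathcal W_2(\operatorname{Law}\Xi_0,\operatorname{Law}\Xi_1)\le a$.*

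*Proof.* Let $\nu_r=\operatorname{Law}\Xi_r$. For $\varphi\in C_c^\infty((0,1)\times\mathbb R^d)$, the chain rule gives

$$
-\iint\partial_r\varphi\,d\nu_r\,dr=\int_0^1\mathbb E[\nabla\varphi(r,\Xi_r)\cdot\dot\Xi_r]\,dr .
$$

The right side is a linear functional of $\nabla\varphi$ with norm at most $a$ in $L^2(d\nu_r\,dr)$. Its Riesz representative $v$ solves the continuity equation and has norm at most $a$. Apply (F1). ∎

**Frozen drifts.** Call $b_t(x)$ *admissible* if it is Borel, $L$-Lipschitz in $x$, and $b_t(0)$ is locally bounded. If $(\alpha_t)$ is $\mathcal W_2$-continuous, then $b_t=F[\alpha_t]$ is admissible, because $|F[\alpha](0)|\le\Gamma(\alpha)+L\,\mathcal W_2(\alpha,\delta_0)$.

For admissible $b$, let $P_{s,t}$ be the transition operators of $dY=b_t(Y)dt+\sqrt{2\theta}\,dB$. Let $(X,U)$ solve (1) with $b_t$ in place of $F[q_t^{m,\beta}]$, and put $Z:=X+U$ and $\tilde q_t:=\operatorname{Law}Z_t$. Then $dZ_t=b_t(X_t)dt+\sqrt{2\theta}\,dB_t$, and

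$$
U_t=e^{-t/m}U_0+\int_0^t\kappa_t(s)\,dZ_s,\qquad X_t-X_0=(1-e^{-t/m})U_0+\int_0^t(1-\kappa_t(s))\,dZ_s.\tag{8}
$$

Define

$$
K_t:=\sup_{s\le t}\|b_s(X_s)\|_2,\qquad M_t:=u_0+K_t+\sigma,\qquad \eta(t):=e^{-t/m}u_0+mK_t+\frac{2(1+L)\sigma m}{\sqrt{t\wedge1}}.
$$

By (8) and direct integration,

$$
\|U_t\|_2\le e^{-t/m}u_0+mK_t+\sigma\sqrt m,\qquad \int_s^t\eta(u)\,du\le CmM_t\quad(0\le s\le t\le s+T).\tag{9}
$$

Call an admissible drift *smooth* if it is $C^2$ in $x$ with bounded second derivatives. Mollification in $x$ gives smooth drifts $b^n$ with the same $L$ and $\sup|b^n-b|\le L/n$. By Gronwall's inequality, the corresponding kinetic and overdamped solutions converge in $L^2$, locally uniformly in time, and $K_t$ converges too. Our Wasserstein bounds do not involve second derivatives of $b$, so it suffices to prove them for smooth drifts.

For a bounded progressively measurable process $h$, we write $\mathcal M(h):=\exp(-\int h\cdot dB-\frac12\int|h|^2)$, with both integrals over the time interval in use.

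**Lemma 2** (Integration by parts in momentum). *Let $b$ be smooth, $t>0$, $r\in[0,1]$, and $X_t^r:=X_t+rU_t$. There are a number $\zeta_{t,r}\in[0,m]$ and a random vector $H_{t,r}$ with $\|H_{t,r}\|_2\le\eta(t)$, both continuous in $(t,r)$, such that*

$$
\mathbb E[g(X_t^r)\phi(Z_t)\,U_t]=2\theta\zeta_{t,r}\,\mathbb E[g(X_t^r)\nabla\phi(Z_t)]+\mathbb E[g(X_t^r)\phi(Z_t)\,H_{t,r}]\tag{10}
$$

*for all bounded Borel $g$ and all $\phi\in C_b^1(\mathbb R^d)$.*

*Proof.* **Choice of the perturbation.** Write $\kappa=\kappa_t$, $\ell=t\wedge1$ and $J=[t-\ell,t]$. Set

$$
w(s):=1-(1-r)\kappa(s),\qquad \bar\kappa:=\frac{\int_Jw\kappa}{\int_Jw}.
$$

The weight $w$ is nonincreasing and positive for $s<t$, while $\kappa$ is increasing. Chebyshev's integral inequality gives

$$
0\le\ell\bar\kappa\le\int_J\kappa\le m.\tag{11}
$$

Let $\chi:=(\kappa-\bar\kappa)\mathbf 1_J$ and $\xi(s):=\int_0^s(1-e^{-(s-u)/m})\chi(u)\,du$. Then $\xi$ and $\xi'$ vanish on $[0,t-\ell]$, and

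$$
m\xi'(s)=\int_0^se^{-(s-u)/m}\chi(u)\,du,\qquad m\xi''+\xi'=\chi\quad\text{a.e.}
$$

By (11), $\xi(s)$ is a difference of two numbers in $[0,m]$, so $|\xi|\le m$. The choice of $\bar\kappa$ and (11) give

$$
\xi(t)+rm\xi'(t)=\int_Jw\chi=0,\qquad \zeta_{t,r}:=\xi(t)+m\xi'(t)=\int_J\chi\in[0,m].\tag{12}
$$

**Change of measure.** For $v\in\mathbb R^d$, the process $(X+\xi v,\,U+m\xi'v)$ has the same initial value as $(X,U)$. It solves the same equation with $B$ replaced by $B+\int h^v\,ds$, where

$$
\sqrt{2\theta}\,h_s^v=\chi(s)v-b_s(X_s+\xi(s)v)+b_s(X_s)=\big(\chi(s)I-\xi(s)\nabla b_s(X_s)\big)v+\mathcal O(|v|^2).
$$

The process $h^v$ is bounded, and the remainder is uniform in time and in the sample. By (12), the perturbation fixes $X_t^r$ and moves $Z_t$ by $\zeta_{t,r}v$. Girsanov's theorem and uniqueness in law give

$$
\mathbb E[\mathcal M(h^v)\,g(X_t^r)\,\phi(Z_t+\zeta_{t,r}v)]=\mathbb E[g(X_t^r)\phi(Z_t)].\tag{13}
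$$

In $L^2$ we have the expansion

$$
\mathcal M(h^v)=1-\frac{v\cdot(G-N)}{2\theta}+\mathcal O(|v|^2),\tag{14}
$$

where

$$
G:=\sqrt{2\theta}\int_J\kappa\,dB,\qquad N:=\sqrt{2\theta}\int_J\big(\bar\kappa I+\xi(s)\nabla b_s(X_s)^{\top}\big)\,dB_s .
$$

Differentiating (13) at $v=0$ yields (10) with $H_{t,r}:=U_t-G+N$.

On $J$, the function $\xi$ is a linear combination of $1$, $s$ and $e^{\pm s/m}$, with coefficients continuous in $(t,r)$. Hence $H_{t,r}$ has a continuous version.

**The remainder.** Itô's isometry and (11) give

$$
\|N\|_2\le\sigma\sqrt{2\ell}\,\Big(\frac m\ell+mL\Big)\le\frac{\sqrt2\,(1+L)\sigma m}{\sqrt\ell}.
$$

By (8), $\|U_t-G\|_2\le e^{-t/m}u_0+mK_t+\sigma\sqrt m\,e^{-\ell/m}$. Since $e^{-2x}\le1/(4x)$ for $x>0$, the last term is at most $\sigma m/(2\sqrt\ell)$. Adding the two bounds gives $\|H_{t,r}\|_2\le\eta(t)$. ∎

**Lemma 3** (Frozen-drift estimates). *For admissible $b$,*

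$$
\mathcal W_2(\operatorname{Law}X_t,\tilde q_t)\le\eta(t)\qquad(t>0),\tag{15}
$$

$$
\mathcal W_2(\tilde q_t,\tilde q_sP_{s,t})\le CmM_t\qquad(0\le s\le t\le s+T).\tag{16}
$$

*Proof.* Assume $b$ is smooth. Take $\phi=1$ and $g=\partial_if$ in the $i$-th component of (10), and sum over $i$. This gives $\mathbb E[\nabla f(X_t^r)\cdot U_t]=\mathbb E[\nabla f(X_t^r)\cdot H_{t,r}]$. Lemma 1 with $\Xi_r=X_t^r$ proves (15).

**The force error as a diffusion error.** For $u>0$ we have

$$
b_u(Z_u)-b_u(X_u)=\int_0^1\nabla b_u(X_u^r)\,U_u\,dr .
$$

Let $f\in C_c^\infty$. Take $g=\partial_jb_u^i$ and $\phi=\partial_if$ in the $j$-th component of (10), sum over $i,j$, and integrate in $r$. We obtain

$$
\mathbb E\big[(b_u(Z_u)-b_u(X_u))\cdot\nabla f(Z_u)\big]=\mathbb E\big[\theta A_u:\nabla^2f(Z_u)+R_u\cdot\nabla f(Z_u)\big],\tag{17}
$$

where

$$
A_u:=\int_0^1\zeta_{u,r}\,(\nabla b_u+\nabla b_u^\top)(X_u^r)\,dr,\qquad R_u:=\int_0^1\nabla b_u(X_u^r)H_{u,r}\,dr .
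$$

If $4mL\le1$, these satisfy

$$
\|A_u\|_{\mathrm{op}}\le\min\{2mL,\tfrac12\},\qquad\|R_u\|_2\le L\eta(u).\tag{18}
$$

If $4mL>1$, take instead $A_u:=0$ and $R_u:=b_u(Z_u)-b_u(X_u)$. Then (17) is trivial. The bounds (18) follow from (9), because $\sqrt m\le2\sqrt L\,m\le(1+L)m$.

**A diffusion with the same marginals.** Conditioning on $(u,Z_u)$ under $du\otimes\mathbb P$ gives Borel functions $\bar A_u(z)$ and $\bar R_u(z)$. For almost every $u$ they are versions of $\mathbb E[A_u\mid Z_u=z]$ and $\mathbb E[R_u\mid Z_u=z]$. We choose $\bar A$ symmetric and satisfying the first bound of (18) everywhere. By Jensen's inequality, $\|\bar R_u\|_{L^2(\tilde q_u)}\le L\eta(u)$ for almost every $u$.

By Itô's formula and (17), $(\tilde q_u)_{u\in[s,t]}$ solves the Fokker–Planck equation with generator

$$
\theta(I-\bar A_u):\nabla^2+(b_u-\bar R_u)\cdot\nabla .
$$

The coefficients are integrable by (9), and $I-\bar A\ge\frac12I$. By (F2) and Lévy's characterization, some filtered probability space carries a Brownian motion $W$ and a process $\hat Z$ with $\operatorname{Law}\hat Z_u=\tilde q_u$ and

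$$
d\hat Z_u=(b_u-\bar R_u)(\hat Z_u)\,du+\sqrt{2\theta}\,\big(I-\bar A_u(\hat Z_u)\big)^{1/2}dW_u .
$$

**Coupling.** On that space, solve $dY_u=b_u(Y_u)du+\sqrt{2\theta}\,dW_u$ with $Y_s=\hat Z_s$. Then $\operatorname{Law}Y_t=\tilde q_sP_{s,t}$. Since $|\sqrt{1-a}-1|\le|a|$ for $a\le1$, the matrix $(I-\bar A)^{1/2}-I$ has Frobenius norm at most $2mL\sqrt d$. For $u\in[s,t]$, Itô's isometry gives

$$
\|\hat Z_u-Y_u\|_2\le L\int_s^u\|\hat Z_{u'}-Y_{u'}\|_2\,du'+L\int_s^t\eta+2mL\sigma\sqrt{2T}.
$$

Gronwall's inequality and (9) prove (16). ∎

**Lemma 4** (Restoring the nonlinearity). *Let $(\alpha_t)$ be $\mathcal W_2$-continuous and $b_t=F[\alpha_t]$. For $\nu\in\mathcal P_2$ and $0\le s\le t\le s+T$,*

$$
\mathcal W_2(\nu P_{s,t},S_{t-s}\nu)\le C\int_s^t\mathcal W_2(\alpha_u,S_{u-s}\nu)\,du .
$$

*Proof.* Start the frozen and the nonlinear diffusion at time $s$ from the same variable of law $\nu$, with the same noise. By (7), their $L^2$ distance satisfies

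$$
D(t)\le L\int_s^tD(u)\,du+L_{\mathcal W}\int_s^t\mathcal W_2(\alpha_u,S_{u-s}\nu)\,du .
$$

Apply Gronwall's inequality. ∎

### Theorem 1 (First-order Kramers–Smoluchowski limit)

*Proof.* Take $b_t=F[q_t^{m,\beta}]$. The frozen kinetic process is then the solution of (1), and $K_t=\sup_{s\le t}\Gamma(q_s^{m,\beta})$.

**The shifted law.** Fix $s\ge0$ and put $D(t):=\mathcal W_2(\tilde q_t,S_{t-s}\tilde q_s)$. For $s\le t\le s+T$, Lemmas 3 and 4 give

$$
D(t)\le CmM_t+C\int_s^t\big(\eta(u)+D(u)\big)\,du .
$$

As $M_t$ is nondecreasing, (9) and Gronwall's inequality yield

$$
\mathcal W_2(\tilde q_t,S_{t-s}\tilde q_s)\le CmM_t\qquad(0\le s\le t\le s+T).\tag{19}
$$

**A bound on the force.** By (8) and the Lipschitz property of $\Gamma$,

$$
K_t\le\Gamma(q_0)+\Lambda\Big(u_0+\sigma\sqrt{2t}+\int_0^tK_s\,ds\Big).
$$

Therefore

$$
M_T\le C(\Gamma(q_0)+u_0+\sigma).\tag{20}
$$

**The position law.** For $t\ge m$ use (15). For $t<m$ use $\mathcal W_2(q_t^{m,\beta},\tilde q_t)\le\|U_t\|_2$ and (9). In both cases,

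$$
\mathcal W_2(q_t^{m,\beta},\tilde q_t)\le e^{-t/m}u_0+mK_t+3(1+L)\,m\sigma\big(1+(t+m)^{-1/2}\big).\tag{21}
$$

Combining (19) at $s=0$ with (20) and (21) proves (4). ∎

### Theorem 2 (Effect of the initial momentum)

*Proof.* Let $q_0':=\operatorname{Law}(X_0+V)$. We first show that, for every admissible $b$ and either choice of $\omega$,

$$
\mathcal W_2(q_0'P_{0,t},q_0P_{0,t})\le C\omega(t).\tag{22}
$$

We may assume $b$ is smooth. Let $Y^x$ be the frozen diffusion started at $x$, with noise independent of the initial data.

**Two smoothing estimates.** Let $g$ be a bounded Borel vector field and $0<s\le T$. The process $Y_u^x+(1-u/s)v$ starts at $x+v$ and equals $Y_s^x$ at time $s$. By Girsanov's theorem, $P_{0,s}g(x+v)=\mathbb E[\mathcal M\,g(Y_s^x)]$, where $\mathcal M=\mathcal M(h)$ and

$$
\sqrt{2\theta}\,h_u=-v/s-b_u\big(Y_u^x+(1-u/s)v\big)+b_u(Y_u^x).
$$

The same identity holds for $|g|^2$. Since $\sqrt{\mathcal M}\ge1+\frac12\log\mathcal M$,

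$$
\|\sqrt{\mathcal M}-1\|_2^2=2-2\,\mathbb E\sqrt{\mathcal M}\le\min\{2,-\mathbb E\log\mathcal M\}\le\min\Big\{2,\frac{(1+Ls)^2|v|^2}{4\theta s}\Big\}.
$$

Factor $\mathcal M-1=(\sqrt{\mathcal M}-1)(\sqrt{\mathcal M}+1)$ and apply Cauchy–Schwarz. With $y=x+v$,

$$
|P_{0,s}g(x)-P_{0,s}g(y)|\le C\min\Big\{1,\frac{|x-y|}{\sqrt{\theta s}}\Big\}\big(P_{0,s}|g|^2(x)+P_{0,s}|g|^2(y)\big)^{1/2}.\tag{23}
$$

Differentiating the Girsanov identity at $v=0$ gives

$$
\nabla\cdot P_{0,s}g(x)=\frac1{\sqrt{2\theta}}\,\mathbb E\Big[g(Y_s^x)\cdot\int_0^s\Big(\frac Is+\Big(1-\frac us\Big)\nabla b_u(Y_u^x)^\top\Big)dB_u\Big],
$$

and hence

$$
|\nabla\cdot P_{0,s}g|\le C\sqrt{d/(\theta s)}\,\big(P_{0,s}|g|^2\big)^{1/2}.\tag{24}
$$

**The gradient of the semigroup.** Fix $f\in C_c^\infty$, and put $\Psi_s:=\nabla P_{s,t}f$ and $Q:=P_{0,t}|\nabla f|^2$. The Jacobian $J_{s,t}$ of the flow along $Y^x$ satisfies

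$$
\|J_{s,t}\|_{\mathrm{op}}\le e^{LT},\qquad J_{0,t}=I+\int_0^tJ_{s,t}\nabla b_s(Y_s^x)\,ds .
$$

Since $\Psi_0(x)=\mathbb E[J_{0,t}^\top\nabla f(Y_t^x)]$, the Markov property gives

$$
\Psi_0=P_{0,t}\nabla f+\int_0^tP_{0,s}\big(\nabla b_s^\top\Psi_s\big)\,ds,\qquad P_{0,s}|\nabla b_s^\top\Psi_s|^2\le L^2e^{2LT}Q .
$$

Apply (23) and (24) to each term, using $\min\{1,a/\sqrt s\}\le\sqrt{t/s}\,\min\{1,a/\sqrt t\}$ for $s\le t$. The singularity $s^{-1/2}$ is integrable. Thus $\Psi_0$ is bounded and Lipschitz, and

$$
|\Psi_0(x)-\Psi_0(y)|\le C\min\Big\{1,\frac{|x-y|}{\sqrt{\theta t}}\Big\}\sqrt{Q(x)+Q(y)},\qquad |\nabla\cdot\Psi_0|\le C\sqrt{\frac{d\,Q}{\theta t}}.\tag{25}
$$

**Interpolation.** Let $\Xi_r:=Y_t^{X_0+rV}$. Then $|\dot\Xi_r|\le e^{LT}|V|$, and

$$
\mathbb E[\nabla f(\Xi_r)\cdot\dot\Xi_r]=\mathbb E[V\cdot\Psi_0(X_0+rV)],\qquad \mathbb E\,Q(X_0+rV)=\|\nabla f(\Xi_r)\|_2^2 .
$$

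Let $V'$ be a conditionally independent copy of $V$ given $X_0$. Since $\mathbb E[V\mid X_0,V']=0$, we may subtract $\Psi_0(X_0+rV')$ from $\Psi_0(X_0+rV)$ in this expectation. By (25) and Cauchy–Schwarz,

$$
|\mathbb E[V\cdot\Psi_0(X_0+rV)]|\le C\,\Big\|\,|V|\min\Big\{1,\frac{|V|+|V'|}{\sqrt{\theta t}}\Big\}\Big\|_2\,\|\nabla f(\Xi_r)\|_2 .
$$

Bounding $|V|$ and $|V'|$ by their maximum shows that the first norm is at most $2\sqrt2\,\omega(t)$. Lemma 1 proves (22).

For Maxwellian data, Gaussian integration by parts and (25) give

$$
|\mathbb E[V\cdot\Psi_0(X_0+rV)]|=rm\theta\,|\mathbb E[(\nabla\cdot\Psi_0)(X_0+rV)]|\le\frac{C\sigma m}{\sqrt t}\,\|\nabla f(\Xi_r)\|_2 .
$$

So the distance in (22) is at most $C\sigma m/\sqrt t$. It is also at most $\|\Xi_1-\Xi_0\|_2\le e^{LT}\sigma\sqrt m$. This proves (22) with $\omega(t)=\sigma m/\sqrt{t+m}$.

**The nonlinear flow.** Take $b_t=F[q_t^\beta]$, so that $q_0P_{0,t}=q_t^\beta$. By (22) and Lemma 4, $D(t):=\mathcal W_2(S_tq_0',q_t^\beta)$ satisfies $D(t)\le C\omega(t)+C\int_0^tD$.

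For both choices of $\omega$, we have $\omega(s)\le\sqrt{t/s}\,\omega(t)$ when $s\le t$. Hence $\int_0^t\omega\le2t\,\omega(t)$, and Gronwall's inequality gives $D(t)\le C\omega(t)$. Finally, $\mathcal W_2(S_t\tilde q_0,S_tq_0')\le e^{\Lambda T}\|\mathbb E[U_0\mid X_0]\|_2$. ∎

### Corollary 1 (Rates)

*Proof.* Part (i) follows from (4) and the inequality $e^{-t/m}\le\sqrt{m/(t+m)}$. Part (iii) follows in the same way, using $u_0=\sigma\sqrt m$ and the Maxwellian case of (5).

For (ii), note that $\|V\|_k\le2\|U_0\|_k$ and that $\min\{1,y\}^2\le y^{k-2}$ for $y>0$. Hence

$$
\omega(t)\le\min\big\{\|V\|_2,\ \|V\|_k^{k/2}(\beta/t)^{(k-2)/4}\big\}\le C'\sqrt m\,\Big(\frac m{t+m}\Big)^{(k-2)/4}.
$$

Since $(k-2)/4\le1/2$, the right side dominates both $m/\sqrt{t+m}$ and $m$ up to constants. Combine (i) with (5). ∎

### Theorem 3 (First order up to time zero)

*Proof.* **Upper bound.** Assume $\mathcal I(q_0)<\infty$ and write $\nabla q_0=\mathsf s\,q_0$. Let $b$ be smooth, $t>0$ and $r\in[0,1]$. We repeat the change of measure of Lemma 2 on $[0,t]$, now with

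$$
\xi(s):=\tfrac m2\big(\kappa_t(s)-1-r\big).
$$

Then $|\xi|\le m$, $\xi'=\kappa_t/2$, $m\xi''+\xi'=\kappa_t$ and $\xi(t)+rm\xi'(t)=0$. Expansion (14) holds with $J=[0,t]$ and $\bar\kappa=0$.

This perturbation also moves the initial point. For bounded Borel $g$, let $\Upsilon(x,u)$ be the expectation of $g(X_t^r)$ for the frozen process started at $(x,u)$. Girsanov's theorem, conditionally on the initial data, gives

$$
\mathbb E[\mathcal M(h^v)\,g(X_t^r)]=\mathbb E\big[\Upsilon\big(X_0+\xi(0)v,\ U_0+m\xi'(0)v\big)\big].
$$

The density of $(X_0,U_0)$ lies in $W^{1,1}(\mathbb R^{2d})$, so its translates are differentiable in $L^1$. Its logarithmic gradient is $(\mathsf s(x),-u/(m\theta))$. Differentiating at $v=0$ therefore gives

$$
\mathbb E\Big[g(X_t^r)\Big(G+e^{-t/m}U_0-N-2\theta\,\xi(0)\,\mathsf s(X_0)\Big)\Big]=0 .
$$

By (8), $\mathbb E[g(X_t^r)U_t]=\mathbb E[g(X_t^r)H]$, where

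$$
H:=\int_0^t\kappa_t(s)b_s(X_s)\,ds+N+2\theta\,\xi(0)\,\mathsf s(X_0).
$$

Bounding $\|H\|_2$ and applying Lemma 1, we obtain

$$
\mathcal W_2(\operatorname{Law}X_t,\tilde q_t)\le m\Big(K_t+L\sigma\sqrt{2t}+2\theta\sqrt{\mathcal I(q_0)}\Big).\tag{26}
$$

This extends to admissible drifts by mollification, and to $t=0$ by continuity. Take $b_t=F[q_t^{m,\beta}]$ and write

$$
\mathcal W_2(q_t^{m,\beta},q_t^\beta)\le\mathcal W_2(q_t^{m,\beta},\tilde q_t)+\mathcal W_2(\tilde q_t,S_t\tilde q_0)+e^{\Lambda T}\mathcal W_2(\tilde q_0,q_0).
$$

Bound the first and last terms by (26), and the middle term by (19). Since $u_0=\sigma\sqrt m\le\sigma$, (20) gives (6).

**Necessity.** For Maxwellian data, adding variances shows that

$$
(1-e^{-t/m})U_0+\sqrt{2\theta}\int_0^t(1-\kappa_t)\,dB\ \sim\ \mathcal N\big(0,\,2\theta\,[t-m(1-e^{-t/m})]\,I\big).\tag{27}
$$

This vector is independent of $X_0$. Let $\nu_s$ be the heat flow of (F3), and put $s_1=\theta m/e$ and $s_2=\theta m$. At time $t=m\le T$, equations (8), (27) and (2) give

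$$
\mathcal W_2(q_m^{m,\beta},\nu_{s_1})\le mK_m,\qquad \mathcal W_2(q_m^\beta,\nu_{s_2})\le m\sup_{s\le T}\Gamma(q_s^\beta).
$$

Both bounds are $\mathcal O(m)$, the first by (20). By (F3), for almost every $s\in(s_1,s_2)$,

$$
\tfrac12\tfrac d{ds}\mathcal W_2^2(\nu_s,\nu_{s_2})\le-\int_s^{s_2}\mathcal I(\nu_u)\,du\le-(s_2-s)\,\mathcal I(\nu_{s_2}).
$$

Integration gives $\mathcal W_2(\nu_{s_1},\nu_{s_2})\ge(s_2-s_1)\sqrt{\mathcal I(\nu_{s_2})}$. Hence

$$
m^{-1}\mathcal W_2(q_m^{m,\beta},q_m^\beta)\ge(1-e^{-1})\,\theta\sqrt{\mathcal I(\nu_{\theta m})}-\mathcal O(1).
$$

If $\mathcal I(q_0)=\infty$, the right side tends to infinity by lower semicontinuity. ∎

### Proposition 1 (Lower bounds)

*Proof.* Put $\vartheta:=1-e^{-t/m}$.

(i) By (8) and (27),

$$
q_t^{m,\beta}=\mathcal N\big((t-m\vartheta)a,\ 2\theta(t-m\vartheta)I\big),\qquad q_t^\beta=\mathcal N(ta,2\theta tI),\qquad S_t\tilde q_0=\mathcal N\big(ta,\theta(2t+m)I\big).
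$$

Both squared distances are at least

$$
m^2\vartheta^2|a|^2+2\sigma^2\big(\sqrt t-\sqrt{t-m\vartheta}\big)^2\ge m^2\vartheta^2\Big(|a|^2+\frac{\sigma^2}{2t}\Big)\ge\frac{m^2\vartheta^2}3\Big(|a|+\frac\sigma{\sqrt t}\Big)^2 .
$$

Here $\Gamma(q_0)=|a|$, and $\vartheta^2\ge(1-e^{-1})^2>1/3$ for $t\ge m$.

(ii) The means of the two laws differ by $\vartheta U_0$.

(iii) Let $n:=\log(1/m)$. Let $U_0$ take each of the values $\pm n$ with probability $\frac12m^{k/2}n^{-k}$, and the value $0$ otherwise. Then $\|U_0\|_k^2=m$.

By (8), $X_t$ is $\vartheta U_0$ plus an independent centered Gaussian. For small $m$ we have $\vartheta\ge3/4$, so $\mathbb P(|X_t|\ge3n/4)\ge\frac12m^{k/2}n^{-k}$. The function $\varphi(x):=(|x|-n/2)_+$ is $1$-Lipschitz. Therefore

$$
\mathcal W_2(q_t^{m,\beta},q_t^\beta)\ge\|\varphi\|_{L^2(q_t^{m,\beta})}-\|\varphi\|_{L^2(q_t^\beta)}\ge\frac{m^{k/4}n^{1-k/2}}{4\sqrt2}-\mathcal O\big(e^{-c_1n^2}\big),
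$$

where $c_1=c_1(t,\beta)>0$. The last term is smaller than every power of $m$, and $n^{1-k/2}\ge1/n$. ∎

### Proposition 3 (UOT force)

*Proof.* In this proof, constants depend only on $c$, $\varepsilon$ and $\tau$. The map $\mathcal T_\alpha$ is $1$-Lipschitz in the supremum norm, and $\|\mathcal T_\alpha0\|_\infty\le\|c\|_\infty$. Since $\tau_1\tau_2<1$, the potential equations have a unique bounded solution, and

$$
\|f\|_\infty,\ \|g\|_\infty\le\frac{2\|c\|_\infty}{1-\tau_1\tau_2}.
$$

Both potentials are $\|\nabla c\|_\infty$-Lipschitz. The integrands defining $\mathcal T_\alpha f$ and $\mathcal T_\alpha g$ are thus uniformly Lipschitz, bounded, and bounded away from zero.

Let $(f',g')$ be the potentials of $(\alpha_1',\alpha_2')$, and set $\Delta:=\mathcal W_2(\alpha_1,\alpha_1')+\mathcal W_2(\alpha_2,\alpha_2')$. The preceding bounds give

$$
\|f-f'\|_\infty\le\tau_1\|g-g'\|_\infty+C\Delta,\qquad\|g-g'\|_\infty\le\tau_2\|f-f'\|_\infty+C\Delta .
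$$

Both differences are therefore at most $C\Delta$.

The integrand defining $F^{(1)}$ is uniformly Lipschitz in $(x,y)$, and it changes by at most $C\Delta$ when $(f,g)$ is replaced by $(f',g')$. Hence $F^{(1)}_{\alpha_1,\alpha_2}$ is $C$-Lipschitz, and $\|F^{(1)}_{\alpha_1,\alpha_2}-F^{(1)}_{\alpha_1',\alpha_2'}\|_\infty\le C\Delta$. The same holds for $F^{(2)}$, and Assumption 1 follows for $F_p$. ∎

## F Long-Time Behavior

*Proof of Proposition 2.* Take $T=T_*$, $m\le1$ and $b_t=F[q_t^{m,\beta}]$. Put $M:=\Gamma(q_0)+u_0+\sigma$.

*Step 1: local errors do not accumulate.* Let $D(t):=\mathcal W_2(\tilde q_t,S_t\tilde q_0)$. By (19), $D(t)\le CmM_t$ for $t\le T_*$. For $t\ge T_*$, (19) with $s=t-T_*$ and Assumption 2 give

$$
D(t)\le CmM_t+\tfrac12D(t-T_*).
$$

By induction, $D(t)\le2CmM_t$ for all $t$.

*Step 2: the overdamped trajectory is bounded.* Let $E(t):=\mathcal W_2(S_t\tilde q_0,\tilde q_0)$. Equation (2) gives

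$$
E(t)\le\sigma\sqrt{2t}+\int_0^t\big(\Gamma(q_0)+\Lambda u_0+\Lambda E(s)\big)\,ds,
$$

so $E\le CM$ on $[0,T_*]$. Assumption 2 gives $E(t)\le\frac12E(t-T_*)+E(T_*)$ for $t\ge T_*$. Hence $E\le CM$ on $[0,\infty)$.

*Step 3: the force is bounded.* For $s\le t$, Steps 1 and 2 and (9) give

$$
\Gamma(q_s^{m,\beta})\le\Gamma(q_0)+\Lambda\big(u_0+E(s)+D(s)+\|U_s\|_2\big)\le CM+CmK_t .
$$

Choose $m_0$ with $Cm_0\le\frac12$. Since $K_t$ is finite, taking the supremum over $s\le t$ yields $K_t\le2CM$ for all $t$ and all $m\le m_0$.

*Step 4: conclusion.* Steps 1 and 3, together with (21), prove (4) for all $t$. By Assumption 2, every $S_t$ is $e^{\Lambda T_*}$-Lipschitz. Applying $S_{t-T_*}$ to (5) at time $T_*$ proves (5) for $t\ge T_*$, with $\omega(T_*)$. For Maxwellian data, these two bounds give

$$
\mathcal W_2(q_t^{m,\beta},q_t^\beta)\le Cm(\Gamma(q_0)+\sigma)\qquad(t\ge T_*).
$$

Theorem 3 covers $t\le T_*$, which completes the proof of (6). ∎

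## G Limitations

The results concern laws at a fixed time, with constant friction and additive noise. They do not improve the distance between trajectories.

Like (3), they rely on Assumption 1. Proposition 3 verifies it for bounded smooth costs, but it can fail for the quadratic cost on the whole space. For balanced transport ($\tau_1=\tau_2=1$) on $\mathbb R$, take $p=\delta_0$ and $q=\frac12(\delta_{-a}+\delta_a)$. The formulas of Definition 2 then give $F_p[q](x)=-a\tanh(ax/\varepsilon)$, whose Lipschitz constant $a^2/\varepsilon$ is unbounded in $a$. We claim no rate in that setting.
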